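# Optimal trees of memory vectors for similarity search among random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory vector summarizes a group of database vectors, so that one inner product tells whether the group is worth opening. We determine how far this idea can go when such tests are arranged in a tree, with any depth, any assignment and any representatives. The database consists of $N$ independent uniform unit vectors of dimension $d$, with $\ln N\ll d\le N^{1-\Omega(1)}$. A vector whose similarity to the query is at least a fixed $\alpha$ must be found with constant probability. The cost is the expected number of inner products for an unrelated query. If each vector may be listed $R=N^r$ times on average, the optimal cost is

$$\exp\Big[\Big(\sqrt{(1-\alpha^2)\ln(N/d)}-\alpha\sqrt{\ln R}\Big)_+^2\Big]\,N^{o(1)}.$$

This is the known tradeoff for hashing, with $N$ replaced by $N/d$.

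The lower bound extends to data-dependent trees with arbitrary $w$-bit nodes, with $w$ in place of $d$, provided that each decision depends only on the query and on the path from the root. Its proof combines cell sampling with a rounding scheme from network design.

## 1 Introduction

This paper asks how many inner products it takes to find, among $N$ vectors of dimension $d$, the source of a noisy query. Iscen *et al.* [1] group the database into memory units and screen each unit by thresholding one inner product. For random vectors and random assignment, their analysis gives a cost of $N/d$ up to a logarithmic factor. They then improve the representatives and the assignment. One can also stack several layers of tests, as in hierarchical $k$-means [2], [3], or place a vector in several units. We look for the limit of all these improvements taken together.

The closest result is the time–space tradeoff of Andoni, Laarhoven, Razenshteyn and Waingarten [4]. They prove it optimal for *list-of-points* structures, whose regions are chosen before the database is drawn. Related bounds hold for locality-sensitive filters [5], [6]. These bounds do not cover memory vectors, which work precisely because they are fitted to the stored vectors.

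Less is known once the regions depend on the data. Andoni and Razenshteyn [7] bound the exponent of data-dependent hash functions with short descriptions, which corresponds to one point of the tradeoff. Pestov [9] treats metric trees for exact search. Cell-probe bounds [8], [4] allow arbitrary dependence, but they do not reach a polynomial number of probes.

Our main contribution is a tight lower bound along the whole tradeoff for trees of memory vectors, in the random model and with the cost measure of [1]. The tree may depend on the database in any way and may have any depth. A matching construction places the *pinv* units of [1] below the filter tree of [4]. In the exponent, memory vectors are thus worth exactly a division of the database size by $d$.

A second contribution is that the bound does not rely on linear tests. It holds for trees with bounded records whose decisions are local to a path. For shallow trees with little replication, it also covers search with a global priority queue, as used in FLANN [2].

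The proof follows the cell sampling idea of Panigrahy, Talwar and Wieder [8]: if the search were too fast, a small part of the index would reveal too much about the database. Sampling nodes independently loses a factor at every step of a path. We sample them instead with the dependent scheme that Garg, Konjevod and Ravi [10] designed for the group Steiner problem. The loss is then one logarithm, whatever the depth.

Section 2 sets up the model. Section 3 describes the construction and states its optimality. Section 4 extends the lower bound to other indexes. All proofs are gathered in Section 5.

## 2 Problem Formulation

The vectors $\mathbf x_1,\dots,\mathbf x_N$ are independent, with the uniform law $\sigma$ on the unit sphere of $\mathbb R^d$. As in [1], there are two kinds of queries.

- Under $\mathcal H_0$, the query $\mathbf Y$ has law $\sigma$ and is independent of everything else.
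- Under $\mathcal H_1(a)$, it is $\mathbf Y=a\mathbf x_I+\sqrt{1-a^2}\,\mathbf Z$. The label $I$ is uniform, and $\mathbf Z$ is a uniform unit vector orthogonal to $\mathbf x_I$.

Fix $\alpha\in(0,1)$ and let $\beta=\sqrt{1-\alpha^2}$. The *recall* of an index is the infimum over $a\in[\alpha,1]$ of the probability that it reports $I$ under $\mathcal H_1(a)$. Probabilities and expectations include the database and any randomness of the index.

A *memory tree* is a finite rooted tree built from the database. Each internal node $v$ other than the root holds a vector $\mathbf m_v\in\mathbb R^d$ and a threshold $\tau_v$. Each leaf holds a label in $\{1,\dots,N\}$, and labels may repeat.

The search for $\mathbf y$ starts by expanding the root. Expanding a node means visiting all its children. A visited internal node is expanded if $\mathbf m_v^\top\mathbf y\ge\tau_v$. At a visited leaf with label $i$, the search computes $\mathbf x_i^\top\mathbf y$ and reports $i$. The *cost* is the expected number of inner products under $\mathcal H_0$. With one layer of internal nodes, this is the architecture of [1] and its cost $C_{\mathcal H_0}$.

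All limits are for $N\to\infty$. For fixed $\delta\in[0,1)$ and $r\ge0$, define

$$\rho(\delta,r)=\big(\beta\sqrt{1-\delta}-\alpha\sqrt r\big)_+^2, \tag{1}$$

where $t_+=\max(t,0)$.

## 3 Memory trees

Throughout this section we assume

$$d=N^{\delta+o(1)}\quad\text{and}\quad d/\ln N\to\infty. \tag{2}$$

### 3.1 Construction

We hash the database into cells of about $d$ vectors and finish with memory units. Stopping at large buckets is a familiar device in external-memory hashing [12].

The exponent (1) vanishes at $r=(1-\delta)\beta^2/\alpha^2$, so we may assume that $r$ is at most this value. Set

$$\lambda=1-\delta+r,\qquad \theta=\arccos\alpha,\qquad \varphi=\arcsin\sqrt{r/\lambda}.$$

Then $0\le\varphi\le\theta$ and $\rho(\delta,r)=\lambda\sin^2(\theta-\varphi)$. Fix a large integer $J$ and a small $\zeta\in(0,\alpha/2)$.

**Routing layers.** As in [4], take a complete $D$-ary tree of depth $J$, with $D=\lceil N^{\lambda/J}\rceil$. Each non-root node gets an independent standard Gaussian vector and the threshold

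$$\tau=(\cos(\theta-\varphi)-\zeta)\,z,\qquad z=\sqrt{2\ln D}.$$

The nodes at depth $J$ are called cells.

**Assignment.** Each database vector starts at the root. From every node that it reaches, it is sent to the $k$ children with the largest inner products. We take $k=1$ if $r=0$, and $k=\min(D,\lceil D^{\sin^2\varphi+3\zeta}\rceil)$ otherwise. Nodes that receive nothing are removed.

**Memory units.** Each cell is split into as few units as possible of size at most $n=\max(1,\lfloor d/\ln^2N\rfloor)$. A unit whose vectors are the columns of $\mathbf X$ is a child of its cell. It holds the *pinv* vector $\mathbf m^\star=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf 1$ and the threshold $\alpha/2$, and its members are its leaves.

**Theorem 1.** *Assume (2), and fix $r\ge0$ and $\eta>0$. For suitable constants $J,\zeta$ and large $N$, this tree has recall $1-o(1)$ and cost at most $N^{\rho(\delta,r)+\eta}$. It stores at most $N^{1+r+\eta}/d$ vectors at internal nodes. It has at most $N^{1+r+\eta}$ leaves, and exactly $N$ if $r=0$.*

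### 3.2 Optimality of the construction

The routing vectors above ignore the data. One might expect a polynomial gain from learning them, or from long chains of tests that each retain a little information about many vectors. There is none.

**Theorem 2.** *Assume (2). Every memory tree with at most $N^{1+r+o(1)}$ leaves and recall bounded away from zero has cost at least $N^{\rho(\delta,r)-o(1)}$. Its depth, its number of internal nodes, the precision of its vectors and its construction time are unrestricted.*

Two cases are of particular interest.

- $r=0$: without replication, the optimal cost is $(N/d)^{1-\alpha^2}N^{o(1)}$.
- $r=\delta$: the index holds about as many numbers as the database. A cost of $N^{o(1)}$ is then possible exactly when $\delta\ge1-\alpha^2$.

The table gives the exponent of the cost for $\alpha=0.6$ and $N=d^2$.

| Index | $r=0$ | $r=1/2$ |
|---|---|---|
| One layer of random memory units [1] | 0.50 | – |
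| Filter tree with scanned buckets [4] | 0.64 | 0.14 |
| Optimal memory tree | 0.32 | 0.02 |

**Remark.** Like [1], we count inner products of full dimension, so the gain is in the number of vectors accessed. For $r=0$, it corresponds to $d^{\alpha^2}N^{\beta^2+o(1)}$ multiplications. For $\delta>0$, a filter tree run after dimension reduction uses fewer, namely $(d+N^{\beta^2})N^{o(1)}$ [4]. Theorem 2 shows that no choice of full-dimensional memory vectors closes this gap.

## 4 Application to other indexes

### 4.1 Local search trees

We derive Theorem 2 from a bound in which the tests are arbitrary.

A *local search tree* is a binary tree, built from the database in any way. Each node holds a record of $w\ge1$ bits and a list of at most $w$ labels. The index may also have a header of $h$ bits, which is read for free.

The search visits the root first. At each visited node, it reports the list and applies a *rule* that decides whether to expand the node, that is, to visit its children. The rule is any measurable function of:

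- the query and the header;
- the records and the left/right turns on the path from the root to the current node, inclusive.

The rule may be random, but it is chosen independently of the database. The cost is the expected number of visited nodes under $\mathcal H_0$. Computation and the verification of reported labels are free.

**Theorem 3.** *Let $d\to\infty$, $w=N^{\delta+o(1)}$ with $\delta\in[0,1)$, and $h\le N^{1-\Omega(1)}$. Suppose that a local search tree has lists of total length at most $N^{1+r+o(1)}$ and recall bounded away from zero. Then its cost is at least $N^{\rho(\delta,r)-o(1)}$.*

Hash tables with $O(w)$-bit addresses fit this model. Suppose that a node computes a set of addresses and probes them at unit cost. Arrange its nonempty children in a balanced binary tree whose nodes store address ranges, and expand a range when it contains a requested address. This multiplies the cost by $O(\ln N)$.

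For $\delta=0$ and $\alpha=1-1/c^2$, Theorem 3 says that cost $N^{\rho_q}$ and total list length $N^{1+\rho_u}$ require

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}.$$

This is the curve of [4] for approximation factor $c$. It therefore remains optimal for data-dependent local trees of any depth.

### 4.2 Priority search

In a *priority search*, each node of the binary tree has a priority, computed from the query and from the path to that node. The root is visited first. Then, $B$ times, the search expands the visited but unexpanded node of highest priority, breaking ties by a fixed order on positions. This is not a local rule, because the branches compete for the budget $B$.

**Theorem 4.** *Let $d$, $w$ and the lists be as in Theorem 3, with no header. Suppose that the depth is $N^{o(1)}$ and that $\rho(\delta,r)>r$. A priority search with a fixed budget $B$ and recall bounded away from zero needs $B\ge N^{\rho(\delta,r)-o(1)}$.*

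For example, consider a forest of $k$-means trees in which the number of trees, the depth, the branching factor and the number of bits per coordinate are all $N^{o(1)}$. Store the centroids of the children of a node in its record. Under (2), Theorem 4 applies with $r=0$. The search needs a budget of $(N/d)^{1-\alpha^2}N^{-o(1)}$, however the clusters are chosen.

## 5 Analysis

### 5.1 Performance of the construction

We prove Theorem 1, writing $\rho=\rho(\delta,r)$. There are $Nk^J=O(N^{1+r+3\zeta\lambda})$ leaves and $O(D^J+Nk^J/n)$ internal nodes. Since $n=N^{\delta+o(1)}$, the size bounds follow. The size is polynomial, so events of probability $N^{-\omega(1)}$ can be ignored, also when bounding the cost.

**Reliability of the units.** Write $\mathbf x_i=\mathbf G_i/\|\mathbf G_i\|$ with $\mathbf G_i$ standard Gaussian. A $d\times n$ standard Gaussian matrix has smallest singular value at least $\sqrt d-\sqrt n-t$, except with probability $e^{-t^2/2}$ [14].

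Take $t=\sqrt d/10$ and a union bound over the at most $N^n=e^{o(d)}$ subsets of size $n$. Also, $\max_i\|\mathbf G_i\|\le1.1\sqrt d$ except with probability $e^{-\Omega(d)}$. Hence, except with probability $N^{-\omega(1)}$, every set of at most $n$ database vectors satisfies $\mathbf X^\top\mathbf X\succeq\mathbf I/2$. Every unit then has $\|\mathbf m^\star\|^2\le2n$.

A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $t\ge0$ with probability at most $e^{-dt^2/2}$. So a unit accepts under $\mathcal H_0$ with probability at most $e^{-\alpha^2d/(16n)}=N^{-\omega(1)}$. Under $\mathcal H_1(a)$, a unit containing $\mathbf x_I$ has score $a+\sqrt{1-a^2}\,\mathbf Z^\top\mathbf m^\star$. By the same bound in dimension $d-1$, all such units accept, except with probability $N^{-\omega(1)}$.

**Hypothesis $\mathcal H_1$.** Fix $\mathbf x=\mathbf x_I$ and a query $\mathbf y$ at angle at most $\theta$ from it. Choose a unit vector $\mathbf u$ on the arc between them, at angle at most $\varphi$ from $\mathbf x$ and at most $\theta-\varphi$ from $\mathbf y$.

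Among the $D$ children of a routing node, let $\mathbf g$ be the vector that maximizes $\mathbf g^\top\mathbf u$. This maximum is $(1+o(1))z$ in probability, and the component of $\mathbf g$ along any fixed direction orthogonal to $\mathbf u$ is standard normal. With probability $1-o(1)$, uniformly in the angle,

$$\mathbf g^\top\mathbf y\ge\tau\quad\text{and}\quad\mathbf g^\top\mathbf x\ge(\cos\varphi-\zeta)z.$$

If $r=0$, then $\mathbf u=\mathbf x$ and this child receives $\mathbf x$. Otherwise, the expected number of children that satisfy the second inequality is at most $D^{\sin^2\varphi+2\zeta}$. By Markov's inequality, this child is among the best $k$ with probability $1-o(1)$.

Repeating the argument $J$ times gives an expanded cell that contains $\mathbf x$. The recall is therefore $1-o(1)$.

**Hypothesis $\mathcal H_0$.** On average, at most $D^{\sin^2(\theta-\varphi)+2\zeta}$ children of a routing node accept. The routing layers thus cost $O(N^{\lambda/J+\rho+2\zeta\lambda})$, which also bounds the expected number of expanded cells.

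It remains to count the visited units. Fix $\mathbf x_i$ and $\mathbf y$. We may assume $|\mathbf x_i^\top\mathbf y|\le\zeta/2$. At one routing node, condition on the inner products of the children with $\mathbf x_i$, and treat separately those that exceed $2z$ in absolute value. The expected number of children that both receive $\mathbf x_i$ and accept $\mathbf y$ is at most

$$2D^{-3}+k\,e^{-(\tau-\zeta z)^2/2}\le 3k\,D^{-\cos^2(\theta-\varphi)+4\zeta}.$$

By independence across levels, $\mathbf x_i$ lies in $O(N^{\rho-(1-\delta)+7\zeta\lambda})$ expanded cells on average. A cell with $j$ vectors has at most $1+j/n$ units. Summing over $i$ and dividing by $n$, the total cost is at most $N^{\rho+\lambda/J+7\zeta\lambda+o(1)}$. Taking $J$ large and $\zeta$ small proves Theorem 1. ∎

### 5.2 What a small subtree can reveal

We turn to the lower bound. Fix $\gamma\in(\alpha,1)$ and $q>1$, and let $s=1+\gamma^2(q-1)$.

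Let $\mathbf G,\mathbf G'$ be standard Gaussian vectors with correlation $\gamma$ in each coordinate. Put $\mathbf x=\mathbf G/\|\mathbf G\|$ and $\mathbf Y=\mathbf G'/\|\mathbf G'\|$. We call a draw from the conditional law of $\mathbf Y$ a *Gaussian query from $\mathbf x$*.

By rotation invariance, a Gaussian query from $\mathbf x_I$ is a mixture of the laws $\mathcal H_1(a)$, with $a$ independent of the database. Moreover, $a\to\gamma$ in probability as $d\to\infty$. An index with recall bounded away from zero therefore reports the source of a Gaussian query with a probability $\kappa$ that is also bounded away from zero.

Nelson's hypercontractive inequality [13] states that $\|\mathbb E[f(\mathbf G')\mid\mathbf G]\|_q\le\|f(\mathbf G')\|_s$. Together with Jensen's inequality, it gives, for every measurable subset $E$ of the sphere,

$$\int\mathbb P(\mathbf Y\in E\mid\mathbf x)^q\,d\sigma(\mathbf x)\le\sigma(E)^{q/s}. \tag{3}$$

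Consider a local search tree. For a node $v$, let $E_v$ be the set of queries that visit and expand $v$. Define

$$p_v(\mathbf x)=\mathbb P(\mathbf Y\in E_v\mid\mathbf x),\qquad t_v=(N/w)^{1/q}\sigma(E_v)^{1/s},\qquad A_v=\{\mathbf x:p_v(\mathbf x)>t_v\}.$$

By (3) and Markov's inequality, $\sigma(A_v)\le w/N$. This also holds when $\sigma(E_v)=0$, since $p_v$ then vanishes almost everywhere. Once the rule is fixed, $A_v$ is determined by the header and the path to $v$. This is where locality is used.

We say that $v$ *exposes* $i$ if $i$ is in the list of $v$ or if $\mathbf x_i\in A_v$. A set of nodes exposes $i$ if one of its nodes does.

**Lemma 1.** *Let $T$ be a subtree containing the root, chosen in any way from the database and additional randomness. The expected number of labels that $T$ exposes is at most $h+6w\,\mathbb E|T|$.*

*Proof.* Condition on the rule. Call a *description of size $j$* a header together with a binary tree of $j$ nodes and their records. There are at most $2^h4^j2^{wj}$ such descriptions.

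A description $\Delta$ determines the set $\bigcup_vA_v$, whose measure is at most $jw/N$. Let $Z_\Delta$ be the number of database vectors in this set. For fixed $\Delta$, it is binomial with mean at most $jw$, so $\mathbb E e^{Z_\Delta}\le e^{(e-1)jw}$. Writing $|\Delta|$ for the size,

$$\mathbb E\sum_\Delta e^{Z_\Delta-h-5w|\Delta|}\le\sum_{j\ge1}\big(4\,(2e^{e-6})^w\big)^j\le\sum_{j\ge1}(8e^{e-6})^j<1.$$

The description of $T$ gives one term of the sum. Jensen's inequality then yields $\mathbb EZ_T\le h+5w\,\mathbb E|T|$. The lists expose at most $w|T|$ further labels. ∎

### 5.3 Sampling a subtree

Fix the database, the rule and the index, and suppose that the tree has at most $S$ nodes. Let $c_v$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min(1,\max(t_v,1/S))$.

The sets $E_v$ are nested along a path, so $c_v$ does not increase from parent to child. It takes at most $\ell=1+\log_2S$ values, and $c_v\le2t_v+2/S$.

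We draw a random set $U$ of nodes as in [10]. The root is included with probability $c_{\rm root}$. Each child $v$ of an included node $u$ is included independently with probability $c_v/c_u$. Writing $u\wedge u'$ for the lowest common ancestor, we have

$$\mathbb P(u\in U)=c_u,\qquad\mathbb P(u,u'\in U)=\frac{c_uc_{u'}}{c_{u\wedge u'}}. \tag{4}$$

Let $T$ consist of the root and all children of nodes in $U$. It is a subtree, and

$$\mathbb E|T|\le1+2\sum_vc_v\le5+4\sum_vt_v. \tag{5}$$

The next lemma shows that successful searches for $i$ define a flow that respects the capacities $c_v$ until $i$ is exposed. It then applies the second-moment argument for flows on trees [10], [11].

**Lemma 2.** *If a Gaussian query from $\mathbf x_i$ reports $i$ with probability $\kappa_i$, then $T$ exposes $i$ with probability at least $\kappa_i/\ell$.*

*Proof.* We may assume that $\kappa_i>0$ and that the root does not expose $i$.

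For each query $\mathbf y$ that reports $i$, take the first visited node, in some fixed order, whose list contains $i$. On the path from the root to this node, find the first node that exposes $i$, and call its parent $u(\mathbf y)$. The query expands $u(\mathbf y)$ and all its ancestors, and none of these nodes exposes $i$.

Let $f(u)$ be the probability that a Gaussian query from $\mathbf x_i$ reports $i$ and has $u(\mathbf Y)=u$. Then $\sum_uf(u)=\kappa_i$. We claim that every node $v$ satisfies

$$F(v):=\sum_{u\text{ in the subtree of }v}f(u)\le c_v. \tag{6}$$

Indeed, all queries counted in $F(v)$ expand $v$, so $F(v)\le p_v(\mathbf x_i)$. If $F(v)>0$, then $v$ does not expose $i$, so $p_v(\mathbf x_i)\le\min(1,t_v)\le c_v$.

Now let $W=\sum_{u\in U}f(u)/c_u$. If $W>0$, then $T$ exposes $i$. By (4),

$$\mathbb EW=\kappa_i,\qquad\mathbb EW^2=\sum_uf(u)\sum_{u'}\frac{f(u')}{c_{u\wedge u'}}.$$

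Fix $u$, and group the nodes $u'$ by the value $c$ of $c_{u\wedge u'}$. Let $v$ be the highest node on the path to $u$ with $c_v=c$. The whole group lies in the subtree of $v$, so by (6) it contributes at most $F(v)/c_v\le1$ to the inner sum.

There are at most $\ell$ groups, hence $\mathbb EW^2\le\kappa_i\ell$. The Cauchy–Schwarz inequality gives $\mathbb P(W>0)\ge\kappa_i/\ell$. ∎

We now sum Lemma 2 over $i$ and average over the database, the rule and the index. If the cost is $Q$, then $\mathbb E\sum_v\sigma(E_v)\le Q$. Hölder's and Jensen's inequalities give

$$\mathbb E\sum_vt_v\le(N/w)^{1/q}S^{1-1/s}Q^{1/s}.$$

Combining this with Lemma 1 and (5), every local search tree with at most $S$ nodes satisfies

$$\frac{\kappa N}{1+\log_2S}\ \le\ h+30w+24w\,(N/w)^{1/q}\,S^{1-1/s}\,Q^{1/s}. \tag{7}$$

### 5.4 Bounding the number of nodes

Our theorems restrict only the total length of the lists. The following lemma removes superfluous nodes.

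**Lemma 3.** *Consider a binary tree whose lists have length at most $w$ and total length at most $\Lambda$, where $\Lambda\ge1$. By deleting subtrees and moving their labels to surviving ancestors, one can obtain a tree with lists of length at most $w$ and at most $1+4\Lambda(1+\log_2\Lambda)/w$ nodes.*

*Proof.* Let $n_v$ be the total length of the lists in the subtree of $v$. Join each internal node to a child with the largest $n_v$. This partitions the tree into paths, which we process from the top down.

For a surviving path with top node $v$, let $j=\max(1,\lceil n_v/w\rceil)$. If the path has at least $j$ nodes, delete all proper descendants of its $j$-th node. Move their labels into the free slots of the first $j$ nodes, which is possible because $jw\ge n_v$.

The quantity $n_v$ at least halves along any edge that leaves a path. Each occurrence of a label therefore lies under at most $1+\log_2\Lambda$ top nodes. A path with $n_v>w$ keeps at most $2n_v/w$ nodes, so these paths keep at most $2\Lambda(1+\log_2\Lambda)/w$ nodes in total.

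Every other surviving path becomes a single leaf. Unless it is the root, it hangs from a node already counted, and each such node has at most one child outside its own path. The bound follows. ∎

The records and the rule are unchanged. Hence this operation neither increases the cost nor decreases the recall.

**Proof of Theorem 3.** By Lemma 3, we may take $S=N^{1-\delta+r+o(1)}$. The left side of (7) is $N^{1-o(1)}$, whereas $h+30w\le N^{1-\Omega(1)}$. Solving (7) for $Q$ gives

$$\begin{aligned}\liminf\frac{\ln Q}{\ln N}&\ge s\Big(1-\frac1q\Big)(1-\delta)-(s-1)(1-\delta+r)\\&=(1-\gamma^2)\Big(1-\frac1q\Big)(1-\delta)-\gamma^2(q-1)\,r.\end{aligned}$$

This holds for all $\gamma\in(\alpha,1)$ and $q>1$. Let $\gamma$ decrease to $\alpha$.

If $r=0$, let $q\to\infty$. If $r>0$ and $\rho(\delta,r)>0$, take $q=\beta\sqrt{1-\delta}/(\alpha\sqrt r)$, which exceeds 1. In both cases the right side becomes $\rho(\delta,r)$. If $\rho(\delta,r)=0$, the claim follows from $Q\ge1$. ∎

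### 5.5 Real-valued memory vectors

We prove Theorem 2. Take a memory tree of cost $C$. The cost is at least the recall, since a tree that can report a label computes an inner product on every query. This settles the case $\rho(\delta,r)=0$.

Otherwise, make the tree binary by inserting nodes that are always expanded. The expected number of visited nodes is at most $2C+1$. Put $w=\lceil d\ln^2N\rceil=N^{\delta+o(1)}$ and apply Lemma 3. The tree now has at most $S=N^{O(1)}$ nodes.

Each test is either constant or can be written $\mathbf m^\top\mathbf y\ge\tau$ with $\|\mathbf m\|=1$ and $|\tau|\le1$. Let $\xi=1/(3S^2\sqrt d)$. Round the test to grid values $(\mathbf m',\tau')$ with

$$\|\mathbf m'-\mathbf m\|\le\xi,\qquad\tau-2\xi\le\tau'\le\tau-\xi.$$

This takes $O(d\ln N)$ bits, which is at most $w$ for large $N$.

The new test accepts every query that the old one accepts, so the recall does not decrease. It accepts an additional query only if $\tau-3\xi\le\mathbf m^\top\mathbf y<\tau$. Under $\mathcal H_0$, the density of $\mathbf m^\top\mathbf Y$ is at most $\sqrt d$ for $d\ge3$. Some test therefore changes with probability at most $3S\xi\sqrt d=1/S$, and the cost grows by at most 1.

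We have obtained a local search tree with no header and cost at most $2C+2$. Theorem 3 completes the proof. ∎

### 5.6 Making a priority search local

We prove Theorem 4. For a given query, running the search without a budget orders all nodes by their time of expansion.

Deleting a subtree does not change the relative order of the remaining nodes, because the deleted nodes never add a remaining node to the queue. This has two consequences. First, Lemma 3 preserves the recall, so we may assume that there are at most $S=N^{1-\delta+r+o(1)}$ nodes. Second, the order of two nodes is determined by the query and their two paths from the root.

Suppose that $B\le N^b$ along a subsequence, where $r<b<\rho(\delta,r)$. A larger budget cannot lower the recall, so take $B=\lceil N^b\rceil$.

Mark each node independently with probability $1/(2B)$, and store the paths to the marked nodes in the header. If more than $2S/B$ nodes are marked, store instead a flag that stops the search. This happens with probability at most $1/4$. Since the depth is $N^{o(1)}$, the header needs

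$$O(1)+(2S/B)\,w\,N^{o(1)}=O(1)+N^{1+r-b+o(1)}\le N^{1-\Omega(1)}$$

bits.

Now expand a visited node exactly when no marked node strictly precedes it. This rule is local, by the second consequence above. It expands the initial segment of the order up to the first marked node, so its cost is at most $1+4B$.

For any fixed database and query, with probability at least $1/2$ none of the first $B$ nodes is marked. Allowing for the flag, the new index keeps at least a quarter of the recall. Its cost is $O(N^b)$, which contradicts Theorem 3. ∎

## 6 Conclusion

For uniformly random vectors with $\ln N\ll d\le N^{1-\Omega(1)}$, we have determined the best exponent for the number of inner products in a tree of memory vectors, at every level of replication. Random routing followed by one layer of *pinv* units attains it. Learned representatives, learned assignments and unbounded depth can gain only a factor $N^{o(1)}$.

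The lower bound needs a tree and decisions that are local to a path, apart from the priority searches of Theorem 4. It does not cover searches that freely combine information from different branches, or graph indexes in which many paths lead to the same node. Whether such sharing can improve the exponent is left open.
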